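# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR KERNEL DENSITY ESTIMATORS OF A POISSON SAMPLED RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly stationary real random field on $R^d$ with marginal density $f$ is observed at the points of an independent Poisson process. Takahata (1994) showed by a martingale method that the kernel estimator of $f(x)$, whose band-width $h_k$ depends on the number $k$ of observed points, is asymptotically normal. We prove this theorem with characteristic functions and one variance estimate. We assume a bounded intensity, a mean sample size tending to infinity, a bounded symmetric kernel with finite second moment, $kh_k\to\infty$, $kh_k^5\to0$, a bounded $f''$, a bounded bivariate density at almost every lag, and an integrable bound on two-point correlations. All of these follow from Takahata's hypotheses, several of which turn out to be unnecessary.

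*Mathematics Subject Classification:* Primary 62G07; Secondary 60F05, 62M09.

*Key words and phrases:* marked point process, kernel density estimator, random field, characteristic function, central limit theorem.

## 1. Introduction

Measuring a stationary random field $X=\{X_z:z\in R^d\}$ at the points of a Poisson process produces a marked point process with dependent marks. The common density $f$ of the marks can be estimated by a kernel estimator whose band-width is chosen from the number of observations. The central limit theorem for this estimator is due to Takahata [12, Theorem 3.4]. The purpose of this paper is to give a short proof of it, under the weaker conditions H.1–H.6 of Section 3. The asymptotic independence of the estimators at distinct points [12, Theorem 3.5] follows in a few more lines. We do not revisit the results of [12] on bias, mean square error or joint densities.

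For independent data the theorem goes back to Parzen [11]. Random sampling in dimension one was studied by Masry [9]. Limit theorems for the mean of a Poisson sampled field were obtained by Karr [7] and by McElroy and Politis [10]. General central limit theorems for dependently marked point processes, under mixing conditions that involve arbitrarily many sites, appear in [2] and [4]. We know of no proof of Takahata's theorem other than the original one.

That proof conditions on the number of points and separates the error into a martingale, a spatial average and a bias. The spatial average is estimated in three zones. The martingale central limit theorem of [6] then requires a law of large numbers for squared increments and a fourth moment bound. Finally, a Poisson tail estimate removes the conditioning.

We do not decompose the error. Given the field and the number $k$ of points, the observations are i.i.d., so the conditional characteristic function is the $k$-th power of a spatial average of exponentials. It is enough to show that this average is within $o(1/k)$ of a constant, and one variance estimate does so. Because the estimate is applied after exponentiation, the conditional mean and variance need no separate treatment, and only pairs of sites occur.

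The ingredients have clear precedents. Conditioning on the number of points and on the field is used in [12]. So is the idea of controlling covariances by both a mixing coefficient and a bivariate density. Central limit theorems for mixtures of i.i.d. sequences go back to Blum, Chernoff, Rosenblatt and Teicher [3], and Davydov and Tempelman [5] apply Lindeberg's theorem to randomly sampled ergodic fields. The comparison of $k$-th powers comes from the textbook proof of the classical central limit theorem [1, Section 27]. Our contribution is to combine these ideas in Lemma 4.1.

## 2. Preliminaries

Let $X$ be a strictly stationary real random field on $R^d$, and let $f$ be the density of $X_0$. Let $N$ be a Poisson process on $R^d$ with mean measure $m$, independent of $X$. As is implicit in [12], the field is measurable: $(z,\omega)\mapsto X_z(\omega)$ is $\mathcal B\otimes\mathcal G$-measurable, where $\mathcal B$ is the Borel field and $\mathcal G$ is a $\sigma$-field independent of $N$. Conditioning on $X$ means conditioning on $\mathcal G$.

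Fix Borel observation-domains $V_n$ and put $N_n=N(V_n)$ and $\mu_n=m(V_n)\in(0,\infty)$. For a probability density $K$ on $R$ and positive band-widths $h_k$, define

$$f_{V_n}(x)=\frac1{N_nh_{N_n}}\int_{V_n}K\Big(\frac{X_z-x}{h_{N_n}}\Big)N(dz),\qquad T_n(x)=\sqrt{N_nh_{N_n}}\,\{f_{V_n}(x)-f(x)\}.\tag{2.1}$$

Both are taken to be $0$ when $N_n=0$.

We use two elementary facts. The first is that, given $N_n=k$, the points of $N$ in $V_n$ are distributed as $k$ independent points with law $m(dz)/\mu_n$ (see [8, Section 2.4]). Indeed, for a Borel partition $B_1,\dots,B_l$ of $V_n$ and $k_1+\dots+k_l=k$, division of Poisson probabilities gives the multinomial formula

$$P\{N(B_j)=k_j\text{ for all }j\mid N_n=k\}=k!\prod_{j=1}^l\frac{(m(B_j)/\mu_n)^{k_j}}{k_j!}.$$

The second is that complex numbers with $|a|,|b|\le1$ satisfy

$$|a^k-b^k|=|a-b|\,\Big|\sum_{j=0}^{k-1}a^jb^{k-1-j}\Big|\le k|a-b|.\tag{2.2}$$

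For a complex random variable $U$ we write $\operatorname{Var}U=E|U-EU|^2$. The law $N(0,0)$ is the unit mass at $0$.

## 3. Main Results for $f_V(x)$

We impose the following conditions.

**H.1** $m(dz)\le\Lambda\,dz$ for some constant $\Lambda$, and $\mu_n\to\infty$.

**H.2** $K$ is bounded and symmetric, and $\int w^2K(w)\,dw<\infty$.

**H.3** $kh_k\to\infty$ and $kh_k^5\to0$ as $k\to\infty$.

**H.4** $f$ has a bounded second derivative.

**H.5** There is an integrable function $\rho\ge0$ on $R^d$ such that, for every $u\ne0$ and every bounded Borel function $a:R\to R$,

$$\operatorname{Cov}(a(X_0),a(X_u))\le\rho(u)\operatorname{Var}a(X_0).$$

**H.6** For almost every $u\in R^d$, the pair $(X_0,X_u)$ has a density bounded by some finite number $M(u)$.

**Theorem 3.1.** (Central Limit Theorem) *Under* H.1–H.6, *for every $x\in R$,*

$$T_n(x)\xrightarrow{\mathcal D}N(0,\sigma^2(x)),\qquad\text{where }\ \sigma^2(x)=f(x)\int K^2(w)\,dw.$$

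**Theorem 3.2.** (Asymptotic Independence) *Under* H.1–H.6, *for distinct $x_1,\dots,x_r$, the vector $(T_n(x_1),\dots,T_n(x_r))$ converges in distribution to a vector of independent variables with laws $N(0,\sigma^2(x_j))$.*

**Remark.** These statements contain Theorems 3.4 and 3.5 of [12] at full strength, as the following comparison of hypotheses shows.

- Condition A.3 of [12] bounds the intensity above and away from zero. Together with the assumption $|V_n|\to\infty$ made there, it gives H.1.
- Conditions A.4, C.1 and C.4 of [12] are H.2, H.3 and H.4.
- Condition C.3 of [12] is $\int\rho_1(|u|)\,du<\infty$, where $\rho_1(r)$ is the maximal correlation between the values of the field on two two-point sets at distance $r$. The sets $\{-u,0\}$ and $\{u,2u\}$ are at distance $|u|$, so H.5 holds with $\rho(u)=\rho_1(|u|)$.
- Condition C.5 of [12] bounds the density of $(X_0,X_u)$ uniformly over $|u|\ge\varepsilon$, for each $\varepsilon>0$. It implies H.6.

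We do not need the monotonicity of $h_k$ or its regularity condition A.2. Nor do we need the integrability condition C.6 on the bivariate densities or the tail condition C.7 on $K$.

## 4. Proofs of Theorems 3.1 and 3.2

Both theorems rest on the following lemma.

**Lemma 4.1.** *Assume* H.1 *and* H.5. *Let $g_1,g_2,\dots$ be bounded real Borel functions such that, as $k\to\infty$,*

(i) $\|g_k\|_\infty\to0$,

(ii) $kEg_k(X_0)\to0$,

(iii) $kEg_k(X_0)^2\to s^2<\infty$,

(iv) $kE|g_k(X_0)g_k(X_u)|\to0$ *for almost every $u$.*

*Then $S_n=\int_{V_n}g_{N_n}(X_z)N(dz)$, taken to be $0$ when $N_n=0$, converges in distribution to $N(0,s^2)$.*

**Proof.** Fix $t\in R$. For $k\ge1$ put

$$\xi_k(z)=e^{itg_k(X_z)}-1,\qquad A_{n,k}=\frac1{\mu_n}\int_{V_n}\xi_k(z)\,m(dz),\qquad b_k=e^{-s^2t^2/(2k)}.$$

Given $X$ and $N_n=k$, the locations are i.i.d. with law $m(dz)/\mu_n$. Hence

$$E\{e^{itS_n}\mid X,\,N_n=k\}=(1+A_{n,k})^k.$$

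Here $|1+A_{n,k}|\le1$, the variable $A_{n,k}$ is independent of $N_n$, and $EA_{n,k}=E\xi_k(0)$ by stationarity. Apply (2.2) to $1+A_{n,k}$ and $b_k$, take expectations, and use the triangle and Cauchy–Schwarz inequalities. This gives

$$\big|E\{e^{itS_n}\mid N_n=k\}-e^{-s^2t^2/2}\big|\le\varepsilon_k+k\sqrt{\operatorname{Var}A_{n,k}},\tag{4.1}$$

where $\varepsilon_k=|kE\xi_k(0)-k(b_k-1)|$. Since $|e^{iy}-1-iy+y^2/2|\le|y|^3$ for real $y$, conditions (i)–(iii) give $kE\xi_k(0)\to-s^2t^2/2$. The sequence $k(b_k-1)$ has the same limit, so $\varepsilon_k\to0$.

To estimate the variance, let

$$c_k(u)=\operatorname{Re}E\{\xi_k(0)\overline{\xi_k(u)}\}-|E\xi_k(0)|^2.$$

This is the covariance of the real parts of $\xi_k(0)$ and $\xi_k(u)$ plus the covariance of their imaginary parts. Using $|\xi_k(z)|\le|t\,g_k(X_z)|$, we obtain two bounds for $u\neq0$:

$$kc_k(u)\le t^2\rho(u)\,kEg_k(X_0)^2,\qquad kc_k(u)\le t^2\,kE|g_k(X_0)g_k(X_u)|.$$

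The first follows from H.5, and the second from dropping $-|E\xi_k(0)|^2$. By (iii) and (iv), the positive parts $kc_k^+$ are therefore dominated by a fixed multiple of $\rho$ and tend to $0$ almost everywhere. By dominated convergence, the finite numbers $\eta_k=\int_{R^d}kc_k^+(u)\,du$ tend to $0$. Stationarity and H.1 now give

$$\operatorname{Var}A_{n,k}=\frac1{\mu_n^2}\int_{V_n}\int_{V_n}c_k(z'-z)\,m(dz')\,m(dz)\le\frac{\Lambda\eta_k}{k\mu_n}.$$

Thus the left side of (4.1) is at most $\varepsilon_k+(\Lambda\eta_k\,k/\mu_n)^{1/2}$. This also holds for $k=0$ if we set $\varepsilon_0=2$ and $\eta_0=0$. Average over the law of $N_n$. By the Cauchy–Schwarz inequality and $EN_n=\mu_n$,

$$\big|Ee^{itS_n}-e^{-s^2t^2/2}\big|\le E\varepsilon_{N_n}+(\Lambda E\eta_{N_n})^{1/2}.\tag{4.2}$$

The sequences $\varepsilon_k$ and $\eta_k$ tend to $0$ and do not depend on $n$, while $P(N_n=k)\to0$ for each fixed $k$. Hence the right side of (4.2) tends to $0$. Lévy's continuity theorem completes the proof. ∎

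**Proof of Theorem 3.1.** Write $h=h_k$, which tends to $0$ by H.3, and put

$$K_{h,x}(y)=K\Big(\frac{y-x}h\Big),\qquad g_{k,x}(y)=\frac{K_{h,x}(y)-hf(x)}{\sqrt{kh}}.$$

With $g_k=g_{k,x}$, the sum $S_n$ of Lemma 4.1 is exactly $T_n(x)$. So it suffices to check (i)–(iv). Condition (i) holds because $K$ is bounded and $kh\to\infty$.

By H.4, $f(x+hw)=f(x)+hwf'(x)+O(h^2w^2)$ uniformly in $w$. Hence, by H.2, for fixed $x$ and $x'$,

$$EK_{h,x}(X_0)=h\int K(w)f(x+hw)\,dw=hf(x)+O(h^3),\tag{4.3}$$

$$\frac1hE\{K_{h,x}(X_0)K_{h,x'}(X_0)\}=f(x)\int K(w)K\Big(w+\frac{x-x'}h\Big)dw+O(h).\tag{4.4}$$

From (4.3) we get $kEg_{k,x}(X_0)=O(\sqrt{kh^5})\to0$, which is (ii). By (4.3) again, the centring constants contribute only $O(h)$ to second moments, so

$$kE\{g_{k,x}(X_0)g_{k,x'}(X_0)\}=f(x)\int K(w)K\Big(w+\frac{x-x'}h\Big)dw+O(h).\tag{4.5}$$

Taking $x'=x$ gives (iii) with $s^2=\sigma^2(x)$.

Finally, for almost every $u$, H.6 gives $E\{K_{h,x}(X_0)K_{h,x'}(X_u)\}\le M(u)h^2$. Together with (4.3), this yields

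$$kE|g_{k,x}(X_0)g_{k,x'}(X_u)|\le\frac1hE\{(K_{h,x}(X_0)+hf(x))(K_{h,x'}(X_u)+hf(x'))\}\le M(u)h+O(h).\tag{4.6}$$

Taking $x'=x$ gives (iv). ∎

**Proof of Theorem 3.2.** For real $a_1,\dots,a_r$, apply Lemma 4.1 to $g_k=\sum_ja_jg_{k,x_j}$. Then $S_n=\sum_ja_jT_n(x_j)$. Conditions (i) and (ii) pass to linear combinations, and (iv) follows from (4.6).

For any real $w$ and $c$, at least one of $|w|$ and $|w+c|$ is at least $|c|/2$. Hence

$$\int K(w)K(w+c)\,dw\le2\|K\|_\infty\int_{|w|\ge|c|/2}K(w)\,dw\longrightarrow0\qquad\text{as }|c|\to\infty.$$

So (4.5) tends to $0$ when $x\ne x'$, and (iii) holds with $s^2=\sum_ja_j^2\sigma^2(x_j)$. The theorem follows by the Cramér–Wold device. ∎

## References

[1] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, 1995.

[2] B. Błaszczyszyn, D. Yogeshwaran and J. E. Yukich, Limit theory for Lipschitz-localized statistics in random geometric models, arXiv:2605.28430 (2026).

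[3] J. R. Blum, H. Chernoff, M. Rosenblatt and H. Teicher, Central limit theorems for interchangeable processes, *Canad. J. Math.*, **10** (1958), 222–229.

[4] T. Cong, A. Xia and J. E. Yukich, Quantitative CLTs for geometric statistics of dependent marked point processes, arXiv:2606.27898 (2026).

[5] Y. Davydov and A. Tempelman, Randomized limit theorems for stationary ergodic random processes and fields, arXiv:2201.08981 (2022).

[6] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[7] A. F. Karr, Inference for stationary random fields given Poisson samples, *Adv. in Appl. Probab.*, **18** (1986), 406–422.

[8] J. F. C. Kingman, *Poisson Processes*, Oxford University Press, 1993.

[9] E. Masry, Probability density estimation from sampled data, *IEEE Trans. Inform. Theory*, **IT-29** (1983), 696–709.

[10] T. McElroy and D. N. Politis, Stable marked point processes, *Ann. Statist.*, **35** (2007), 393–419.

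[11] E. Parzen, On estimation of a probability density function and mode, *Ann. Math. Statist.*, **33** (1962), 1065–1076.

[12] H. Takahata, Nonparametric density estimations for a class of marked point processes, *Yokohama Math. J.*, **41** (1994), 127–152.
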